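\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dl}{\,\mathrm{d}\lambda}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}[1]{\left\Vert #1\right\Vert_{\infty}}

\title{Approximation by Finite Mixtures of Density Functions That Need Not Be Continuous or Vanish at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a probability density function (pdf) $g$ universal if its finite location-scale mixtures approximate every pdf in $\cC_0$ uniformly. Every $g\in\cC_0$ is known to be universal. We give necessary and sufficient conditions for universality and find a sharp regularity threshold. A bounded pdf whose gradient grows at most polynomially is universal, whether or not it vanishes at infinity, and every faster rate of growth admits a counterexample. If the components must share a scale, then every unbounded rate admits a counterexample. We also find both thresholds under moment conditions. A bounded, compactly supported pdf is universal exactly when every finitely additive, location-scale invariant integral gives it mass one. For some universal pdfs of this kind, mixtures with a common scale do no better than the zero function.
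\end{abstract}

\section{Introduction}

Fix $n\in\mathbb{N}$, and equip $\R^n$ with the Euclidean norm $|\cdot|$ and the Lebesgue measure $\lambda$. We write $\B_r$ for the closed ball of radius $r$ about the origin, $\e$ for the first coordinate vector, $[m]=\{1,\dots,m\}$, and $\nn{\cdot}$ for the norm of $\cL_\infty(\R^n)$. The classes $\cC_b$, $\cC_0$ and $\cC_c$ consist of the continuous functions that are bounded, vanish at infinity, and have compact support, respectively. For $\gamma=(\mu,\sigma)\in\R^n\times(0,\infty)$, put
\[
T_\gamma u(x)=T_{\mu,\sigma}u(x)=\frac{1}{\sigma^n}u\left(\frac{x-\mu}{\sigma}\right).
\]
The finite location-scale mixtures of a probability density function (pdf) $g$ form the class
\[
\cM^g=\left\{\sum_{i=1}^m c_iT_{\mu_i,\sigma_i}g:\ m\in\mathbb{N},\ c_i\ge0,\ \sum_{i=1}^mc_i=1\right\}.
\]
Requiring $\sigma_1=\dots=\sigma_m$, with the common value free, gives the smaller class $\cE^g$. Allowing arbitrary real $c_i$ gives the larger class $\cN^g$.

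We say that $g$ is \emph{universal} if every pdf in $\cC_0$ lies in the $\cL_\infty$ closure of $\cM^g$, and \emph{equal-scale universal} if the same holds for $\cE^g$. Following work of Bacharoglou \cite{Bac} on normal mixtures and of Nestoridis et al.\ \cite{NSS} on $\cN^g$, Nguyen, Nguyen, Chamroukhi and McLachlan \cite{N20} obtained the next result.

\begin{thm}[Nguyen et al., 2020, Thm.~5(a)]\label{old}
Every pdf $g\in\cC_0$ is universal.
\end{thm}

The hypothesis $g\in\cC_0$ was also used in \cite{N20} for approximation on compact sets and in $\cL_p$. For those modes it was later removed \cite{N23}.

\begin{thm}[Nguyen et al., 2023, Thm.~2]\label{later}
Let $f$ and $g$ be pdfs.
\begin{itemize}
\item[(a)] If $f$ and $g$ are continuous, then $\cM^g$ approximates $f$ uniformly on any compact set.
\item[(b)] If $1\le p<\infty$, $f\in\cL_p$ and $g\in\cL_\infty$, then $\cM^g$ approximates $f$ in $\cL_p$.
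\end{itemize}
\end{thm}

Theorem \ref{old} was not improved in \cite{N23}. The global estimate there requires $g$ to be uniformly continuous, and a uniformly continuous pdf already belongs to $\cC_0$. Subsequent work concerns rates in $\cL_p$ for finite $p$ \cite{N25} and Kullback--Leibler approximation \cite{N26}.

Other sufficient conditions can be read from the theory of kernel density estimators, since such an estimator belongs to $\cE^g$. Uniform consistency is known for Riemann integrable kernels under tail conditions \cite{BR,DW}, and for kernels that generate a class of Vapnik--Chervonenkis type \cite{EM}. These results do not say what is necessary. They also make no use of unequal scales. Neither does the proof of Theorem \ref{old}, apart from one component that carries leftover mass.

We therefore ask which pdfs are universal, and whether unequal scales enlarge the answer. We have not found either question in the literature. We show that continuity and vanishing at infinity are needed only in an averaged form, but that neither can simply be dropped. We then determine how fast the local Lipschitz or H\"older constants of $g$ may grow before universality can be lost. The thresholds for $\cM^g$ and $\cE^g$ are different.

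Two other subjects supply ideas. Small sets that contain every finite affine pattern were constructed by Davies, Marstrand and Taylor \cite{DMT}; see also \cite{MY}. Our smooth counterexamples rest on a quantitative statement of this kind. We prove it with a random grid and a union bound over a net of patterns, a method used by Kolountzakis \cite{Kol} for the Erd\H{o}s similarity problem. Finitely additive invariant integrals go back to Banach \cite{Ban}; see also Rudin \cite{Rud}. The link between uniform convergence of averages and uniqueness of an invariant mean is due to Lorentz \cite{Lor} for sequences, and was studied on groups by Talagrand \cite{Tal} and by Rosenblatt and Yang \cite{RY}. In particular, Talagrand showed that a function with a unique mean need not be Riemann measurable. Part (e) of our theorem carries this link over to location-scale mixtures.

Section \ref{main} contains the main theorem and its proof. Section \ref{disc} draws some consequences, and the standard facts that we use are listed in the Appendix.

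\section{Main result}\label{main}

For $h\in\cL_\infty$, let $\tau(h)=\lim_{r\to\infty}\nn{\one_{\B_r^\complement}h}$. For any measurable $h$, let $\Delta(h)\in[0,\infty]$ be the infimum of the $\epsilon>0$ for which there are $u,v\in\cC_0$ with
\begin{equation}\label{bracket}
u\le v,\qquad \int(v-u)\dl\le\epsilon,\qquad u-\epsilon\le h\le v+\epsilon\ \text{ almost everywhere.}
\end{equation}
Thus $\tau$ measures the failure to vanish at infinity, and $\Delta$ also measures the failure of Riemann integrability. Let $\cB^g\subset\cM^g$ consist of the mixtures with $|\mu_i|\le1$ and $\sigma_i\le1$ for all $i$.

Let $L,w:[0,\infty)\to[2,\infty)$ be nondecreasing, and assume that $w(2r)\le w(r)^A$ for some constant $A$ and all $r$. We denote by $\cK(L,w)$ the class of bounded pdfs $g$ such that, for some $\alpha\in(0,1]$ and $C_g<\infty$,
\[
\int g(x)w(|x|)\dl(x)<\infty,\qquad |g(x)-g(y)|\le C_gL(r)|x-y|^\alpha\quad(r>0;\ x,y\in\B_r).
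\]
The choice $w\equiv2$ imposes no moment condition.

Finally, put $Q_z=z+[0,1]^n$, and let $\cA$ be the space of real $u\in\cL_\infty$ with $\Vert u\Vert_\cA=\sum_{z\in\Z^n}\nn{\one_{Q_z}u}<\infty$. It contains all bounded measurable functions with compact support. Its continuous members form Wiener's algebra $\cW\subset\cC_0$, and each $T_\gamma$ preserves both spaces. An \emph{invariant integral} is a positive linear functional $I$ on $\cA$ that agrees with the Lebesgue integral on $\cW$ and satisfies $I\circ T_\gamma=I$ for all $\gamma$.

\begin{thm}[Main result]\label{new}
The following statements hold in every dimension $n$.
\begin{itemize}
\item[(a)] A pdf $g$ is universal if and only if
\[
\inf_{h\in\cM^g}\left\{\Delta(h)+\int_{\B_1^\complement}h\dl\right\}=0.
\]
Otherwise, the $\cL_\infty$ closure of $\cM^g$ contains no pdf from $\cC_0$.
\item[(b)] A bounded, almost everywhere continuous pdf $g$ is universal if and only if $\inf_{h\in\cB^g}\tau(h)=0$.
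\item[(c)] Every $g\in\cK(L,w)$ is universal if and only if
\[
\limsup_{r\to\infty}\frac{\log L(r)}{\log(r\,w(r))}<\infty.
\]
If this condition fails, there is an infinitely differentiable $g\in\cK(L,w)$ such that
\begin{equation}\label{half}
\nn{f-h}\ge\tfrac12\nn{f}
\end{equation}
for all $f\in\cC_0$ and all $h\in\cN^g$.
\item[(d)] Every $g\in\cK(L,w)$ is equal-scale universal if and only if
\[
\limsup_{r\to\infty}\frac{\log L(r)}{\log w(r)}<\infty.
\]
If this condition fails, there is an infinitely differentiable $g\in\cK(L,w)$ such that \eqref{half} holds for all $f\in\cC_0$ and all $h\in\cN^g$ with a common scale.
\item[(e)] For a pdf $g\in\cA$, the following are equivalent: (i) $g$ is universal; (ii) some sequence in $\cM^g$ converges to a continuous pdf in $\cL_\infty(\B_r)$ for every $r$; (iii) $I(g)=1$ for every invariant integral $I$.
\item[(f)] There is a bounded, compactly supported, universal pdf $g$ such that $\nn{f-h}\ge\nn{f}$ for all $f\in\cC_b$ and all $h\in\cN^g$ with a common scale.
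\end{itemize}
\end{thm}

Parts (a) and (b) are elementary reductions, which free the problem from the target $f$. The main work lies in (c)--(f).

\subsection{Technical preliminaries}

Our first lemma is a version of the Riemann sum argument of \cite{N20}, in which continuity is replaced by the bracketing \eqref{bracket}. Convolution is denoted by $\star$.

\begin{lem}\label{riemann}
Let $h$ be a pdf.
\begin{itemize}
\item[(i)] We have $\Delta(h)\le\nn{h-f}$ for $f\in\cC_0$, and $\Delta(T_{0,s}h)\le s^{-n}\Delta(h)$ for $0<s\le1$.
\item[(ii)] If $h$ is bounded and almost everywhere continuous, then $\Delta(h)\le\tau(h)$.
\item[(iii)] If $\Delta(h)<\epsilon$ and $f\in\cC_0$ is a pdf, then some finite convex combination $H$ of translates of $h$ satisfies $\nn{H-f\star h}\le(4+\nn{f})\epsilon$.
\end{itemize}
\end{lem}

\begin{proof}
For the first claim of (i), take $u=v=f$. For the second, apply $T_{0,s}$ to \eqref{bracket}. For (ii), given $\epsilon>\tau(h)$, choose $r$ with $h\le\epsilon$ almost everywhere outside $\B_r$, and bracket $\one_{\B_r}h$ by Lemma \ref{lebesgue}.

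For (iii), take $u,v$ as in \eqref{bracket}. Partition $\R^n$ into nonempty Borel sets $A_0,\dots,A_m$, choose $y_i\in A_i$, and put $c_i=\int_{A_i}f\dl$ and $Su=\sum_ic_iu(\cdot-y_i)$. The functions $u$ and $v$ are bounded and uniformly continuous. Hence, if $c_0$ and the diameters of $A_1,\dots,A_m$ are small enough, then $\nn{Su-f\star u}\le\epsilon$ and $\nn{Sv-f\star v}\le\epsilon$. Both $H=Sh$ and $f\star h$ then lie between $f\star u-2\epsilon$ and $f\star v+2\epsilon$, almost everywhere. The claim follows since $f\star(v-u)\le\nn{f}\epsilon$.
\end{proof}

\begin{lem}\label{tight}
Let $g\in\cL_\infty$ be a pdf and let $r>0$. There is an $R=R(g,r)$ such that, whenever $h\in\cM^g$ has mass at most $\epsilon$ outside $\B_r$, the components of $h$ with $\max\{|\mu_i|,\sigma_i\}>R$ have total weight at most $2\epsilon$.
\end{lem}

\begin{proof}
Choose $\rho$ with $\int_{\B_\rho^\complement}g\dl\le1/2$. If $T_{\mu,\sigma}g$ has mass greater than $1/2$ in $\B_r$, then $\sigma^n\le2\nn{g}\lambda(\B_r)$ and $|\mu|\le r+\sigma\rho$. Take $R$ larger than the resulting bounds on $\sigma$ and $|\mu|$. Each component with $\max\{|\mu_i|,\sigma_i\}>R$ has at least half of its mass outside $\B_r$.
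\end{proof}

We treat (c) and (d) together. Let $\kappa=1$ for (c), let $\kappa=0$ for (d), and put
\[
\Lambda(r)=r^\kappa w(r).
\]
By the assumption on $w$, for each $c\ge1$ there is a $c'$ such that
\begin{equation}\label{doubling}
2\le\Lambda(cr)\le\Lambda(r)^{c'}\qquad(r\ge1).
\end{equation}
For an integer $k\ge2$, a \emph{$k$-pattern} is a list $(a_i,b_i,\theta_i)_{i\in[m]}$ with
\[
m\le k,\qquad a_i\in[k^{-\kappa},k^\kappa],\qquad b_i\in\B_k,\qquad\theta_i\in\{0,1\},
\]
such that, for $i\ne j$, either $|a_i-a_j|\ge1/k$, or $a_i=a_j$ and $|b_i-b_j|\ge1/k$. The next lemma produces a function of small mass that displays every $k$-pattern.

\begin{lem}\label{block}
Suppose that $\limsup_{r\to\infty}\log L(r)/\log\Lambda(r)=\infty$, and fix $k\ge2$. There are arbitrarily large $r$ for which some infinitely differentiable $\psi:\R^n\to[0,1]$, supported in the annulus $\mathbb{A}=\{y:r\le|y|\le3k^2r\}$, has the following properties.
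\begin{itemize}
\item[(i)] $|\nabla\psi|\le C_nL(r)$, where $C_n$ depends only on $n$.
\item[(ii)] $\int\psi(y)w(|y|)\dl(y)\le2^{-k}$.
\item[(iii)] For each $k$-pattern there is an $x$ with $|x|\ge r$ such that $a_ix+b_i\in\mathbb{A}$ and $\psi(a_ix+b_i)=\theta_i$ for all $i$.
\end{itemize}
\end{lem}

\begin{proof}
Let $r\to\infty$ along a sequence on which $\log L(r)/\log\Lambda(r)\to\infty$, and put $\ell=L(r)$ and $\delta=1/\ell$. Then $\ell\to\infty$ and $\Lambda(r)=\ell^{o(1)}$. Throughout, $r$ is large and constants $C$ depend only on $k$ and $n$.

Let $J=[2kr,2kr+1]$, and let $\mathbb{D}$ be the set of points within distance $k+1$ of the segment $\{at\e:a\in[k^{-\kappa},k^\kappa],\ t\in J\}$. The $1$-neighborhood of $\mathbb{D}$ lies in $\mathbb{A}$ and has measure at most $Cr^\kappa$. Fix a smooth $\varphi\ge0$, supported in $[-1,1]^n$, with $\sum_{z\in\Z^n}\varphi(\cdot-z)=1$. Define
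\[
\psi(y)=\sum_{z\in\Z^n:\ \delta z\in\mathbb{D}}\xi_z\,\varphi(\ell y-z),
\]
where the $\xi_z$ are independent Bernoulli variables with mean
\[
p=\ell^{-1/(2\cdot5^nk)}\le1/2.
\]
Every realization takes values in $[0,1]$, is supported in $\mathbb{A}$, and satisfies (i). By \eqref{doubling}, the expectation of the integral in (ii) is at most $Cpr^\kappa w(3k^2r)\le p\,\ell^{o(1)}\to0$. So (ii) holds with probability tending to one. It remains to prove the same for (iii).

Let $Z(y)$ be the set of $z\in\Z^n$ for which each coordinate of $\delta z-y$ is at most $2\delta$ in modulus. It has at most $5^n$ elements. Fix a pattern, and put $y_i(t)=a_it\e+b_i$ for $t\in J$. Then $\delta Z(y_i(t))\subset\mathbb{D}$. Call $t$ \emph{good} if $\xi_z=\theta_i$ for all $i$ and all $z\in Z(y_i(t))$. For good $t$,
\begin{equation}\label{robust}
\psi(y)=\theta_i\quad\text{whenever }|y-y_i(t)|\le\delta.
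\end{equation}
For $i\ne j$ we have $|y_i(t)-y_j(t)|\ge\min\{1/k,2r-2k\}>4\sqrt n\,\delta$, so the sets $Z(y_i(t))$, $i\in[m]$, are disjoint. Each $t\in J$ is therefore good with probability at least $p^{5^nk}=\ell^{-1/2}$.

If $Z(y_i(t))$ meets $Z(y_j(t'))$, then the first coordinates of $y_i(t)$ and $y_j(t')$ differ by at most $4\delta$. Given $t,i,j$, this confines $t'$ to an interval of length at most $8k\delta$. Thus each $t$ excludes a set of $t'$ of measure at most $8k^3\delta$. Choosing points successively, we find at least $\ell/(8k^3)$ values of $t\in J$ whose goodness depends on disjoint sets of variables. Hence the probability that the pattern has no good $t$ is at most
\begin{equation}\label{fail}
\exp\left(-\ell^{1/2}/(8k^3)\right).
\end{equation}

For each $m$ and $(\theta_i)$, divide the range of $(a_i,b_i)_{i\in[m]}$ into cells on which each $a_i$ varies by at most $\delta/(4kr+2)$ and each $b_i$ by at most $\delta/2$. Select one pattern from each cell that contains any. This can be done with at most $C(r^\kappa\ell^{n+1})^k\le\ell^C$ selected patterns in total. By \eqref{fail}, with probability tending to one, all of them have a good $t$. On that event, given any pattern, take a good $t$ for the selected pattern in its cell, and put $x=t\e$. Each $a_ix+b_i$ is within $\delta$ of the corresponding point of the selected pattern, so \eqref{robust} gives (iii).
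\end{proof}

\subsection{Proof of Theorem \ref{new}(a)}

Suppose that $g$ is universal, and let $f\in\cC_c$ be a pdf supported in $\B_1$. If $h\in\cM^g$ and $\nn{f-h}\le\epsilon$, then $\Delta(h)\le\epsilon$ and $h$ has mass at most $\lambda(\B_1)\epsilon$ outside $\B_1$. So the infimum is zero.

Conversely, suppose that the infimum is zero. Let $f\in\cC_0$ be a pdf and let $\epsilon>0$. Choose $s\in(0,1]$ such that $|f(x)-f(y)|\le\epsilon$ when $|x-y|\le s$. Then choose $h\in\cM^g$ with $\Delta(h)+\int_{\B_1^\complement}h\dl<s^n\epsilon$, and put $h'=T_{0,s}h$. We have $\Delta(h')<\epsilon$, and $h'$ has mass less than $\epsilon$ outside $\B_s$. The latter fact gives
\[
\nn{f\star h'-f}\le(1+2\nn{f})\epsilon.
\]
By Lemma \ref{riemann}(iii), a convex combination $H\in\cM^g$ of translates of $h'$ satisfies $\nn{H-f}\le(5+3\nn{f})\epsilon$. Note that $H\in\cE^g$ if $h\in\cE^g$.

Lastly, the closure of $\cM^g$ is convex and is preserved by every $T_\gamma$. If it contains a pdf $f\in\cC_0$, then it contains the closure of $\cM^f$, and $g$ is universal by Theorem \ref{old}.

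\subsection{Proof of Theorem \ref{new}(b)}

Suppose that the infimum is zero, and let $\epsilon>0$. For $s<1$ and any $h\in\cB^g$, the mass of $T_{0,s}h$ outside $\B_1$ is at most the mass of $g$ outside $\B_{1/s-1}$. Fix $s$ so that this is less than $\epsilon$, and then take $h\in\cB^g$ with $\tau(h)<s^n\epsilon$. Lemma \ref{riemann} gives $\Delta(T_{0,s}h)<\epsilon$, so $g$ is universal by (a). The same argument shows that
\begin{equation}\label{equal}
\inf_{h\in\cB^g\cap\cE^g}\tau(h)=0\quad\Longrightarrow\quad g\text{ is equal-scale universal.}
\end{equation}

Now suppose that $g$ is universal. Take a pdf $f\in\cC_c$ supported in $\B_1$, and $R=R(g,1)$ from Lemma \ref{tight}. Let $h\in\cM^g$ satisfy $\nn{f-h}\le\epsilon$, where $\lambda(\B_1)\epsilon\le1/4$. The components with $\max\{|\mu_i|,\sigma_i\}>R$ have total weight at most $1/2$. Deleting them and renormalizing gives a mixture $h'\le2h$. Then $T_{0,1/R}h'\in\cB^g$ and $\tau(T_{0,1/R}h')\le2R^n\epsilon$. Since $R$ does not depend on $\epsilon$, the infimum is zero.

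\subsection{Proof of Theorem \ref{new}(c) and Theorem \ref{new}(d)}\label{threshold}

\paragraph{Sufficiency.} Suppose that $\limsup\log L/\log\Lambda<\infty$, and let $g\in\cK(L,w)$. By \eqref{doubling}, there is a $K$ such that $L(8r)\le\Lambda(r)^K$ for large $r$. We show that, in a random mixture, only boundedly many components can be large at any one distant point.

Let $b$ be uniform on $\B_1$. Let $a$ be independent of $b$ and uniform on $[1,2]$ if $\kappa=1$, and let $a=1$ if $\kappa=0$. For $x\ne0$, the density of $ax+b$ at $y$ is
\begin{equation}\label{spread}
\frac{\mathrm{P}(|y-ax|\le1)}{\lambda(\B_1)}\le\frac{2|x|^{-\kappa}}{\lambda(\B_1)}.
\end{equation}
The factor $|x|^{-\kappa}$ is what unequal scales contribute.

For $z\in\Z^n$, put $r_z=|z|/2$ and $P_z=\sup_{x\in Q_z}\mathrm{E}\,g(ax+b)$. We discard finitely many $z$, so that $L(8r_z)\le\Lambda(r_z)^K$ and, for all $x\in Q_z$, we have $|x|\ge r_z\ge1$ and $r_z\le|ax+b|\le8r_z$. By \eqref{spread} and the moment condition,
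\begin{equation}\label{pz}
P_z\le Cr_z^{-\kappa}\int_{\{|y|\ge r_z\}}g\dl\le\frac{C'}{\Lambda(r_z)}.
\end{equation}
We also have
\begin{equation}\label{summable}
\sum_zP_z^{n+1}<\infty.
\end{equation}
For $\kappa=1$, this follows from \eqref{pz}. For $\kappa=0$, it follows from the bound $P_z\le\lambda(\B_1)^{-1}\int_{Q_z+\B_1}g\dl$, whose right-hand side is summable.

Put $k=\lceil Kn/\alpha\rceil+n+1$, fix $m\ge k$ and $\eta\in(0,1)$, and let $(a_i,b_i)$, $i\in[m]$, be independent copies of $(a,b)$. By the H\"older condition, there is a grid $F_z\subset Q_z$ of at most $C_\eta\Lambda(r_z)^{Kn/\alpha}$ points, not depending on the $(a_i,b_i)$, such that each $x\in Q_z$ has an $x'\in F_z$ with
\[
|g(a_ix+b_i)-g(a_ix'+b_i)|\le\eta\qquad(i\in[m]).
\]
Let $E_z$ be the event that some $x'\in F_z$ satisfies $g(a_ix'+b_i)>\eta$ for at least $k$ indices $i$. Markov's inequality, independence and \eqref{pz} give
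\[
\mathrm{P}(E_z)\le C_\eta\Lambda(r_z)^{Kn/\alpha}\,m^k\left(\frac{P_z}{\eta}\right)^k\le C''P_z^{n+1},
\]
where $C''$ does not depend on $z$. By \eqref{summable} and the Borel--Cantelli lemma, there is a realization for which only finitely many $E_z$ occur. For this realization and all sufficiently large $|x|$, fewer than $k$ of the numbers $g(a_ix+b_i)$ exceed $2\eta$. Thus
\[
h(x)=\frac1m\sum_{i=1}^ma_i^ng(a_ix+b_i)\quad\text{satisfies}\quad\tau(h)\le2^n\left(2\eta+\frac{k\nn{g}}{m}\right).
\]
Here $\sigma_i=1/a_i$ and $\mu_i=-b_i/a_i$, so $h\in\cB^g$, and also $h\in\cE^g$ when $\kappa=0$. Since $k$ depends on neither $m$ nor $\eta$, we can make $\tau(h)$ arbitrarily small. We conclude by (b) when $\kappa=1$, and by \eqref{equal} when $\kappa=0$.

\paragraph{Necessity.} Suppose that $\limsup\log L/\log\Lambda=\infty$. For each $k\ge2$, take a radius $\rho_k\ge1$ and a function $\psi_k$ from Lemma \ref{block}, with $\rho_{k+1}>3k^2\rho_k$, so that the annuli are disjoint. Define
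\begin{equation}\label{gzero}
g_0=\sum_{k\ge2}\psi_k,\qquad g=g_0\Big/\int g_0\dl.
\end{equation}
The function $g_0$ is smooth, takes values in $[0,1]$, and attains the value $1$. Also $\int g_0(y)w(|y|)\dl(y)\le1$, and $|\nabla g_0(y)|\le C_nL(|y|)$ because $L$ is nondecreasing. Hence $g\in\cK(L,w)$, with $\alpha=1$.

Write $h\in\cN^g$ as $h(x)=\sum_{i=1}^md_ig_0(a_ix+b_i)$, with distinct pairs $(a_i,b_i)$. When $\kappa=0$, we consider only $h$ with a common scale, and by rescaling $f$ and $h$ we may assume that all $a_i=1$. For every $\theta\in\{0,1\}^m$, the list $(a_i,b_i,\theta_i)$ is a $k$-pattern for all large $k$. By Lemma \ref{block}(iii), the continuous function $h$ takes the value $\sum_id_i\theta_i$ at arbitrarily distant points. On the other hand, $0\le g_0\le1$ implies that $\nn{h}\le\max_\theta|\sum_id_i\theta_i|$. Therefore
\begin{equation}\label{tailnorm}
\tau(h)=\nn{h}.
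\end{equation}
For $f\in\cC_0$, we obtain $\nn{f-h}\ge\tau(h)=\nn{h}\ge\nn{f}-\nn{f-h}$, which is \eqref{half}.

\subsection{Proof of Theorem \ref{new}(e)}

For $u\in\cA$, define the upper integral
\[
D(u)=\inf\left\{\int v\dl:\ v\in\cW,\ v\ge u\text{ almost everywhere}\right\}.
\]
Taking $v=\sum_z\nn{\one_{Q_z}u}\chi_0(\cdot-z)$, where $\chi_0\in\cC_c$ and $\chi_0\ge\one_{Q_0}$, shows that $\int u\dl\le D(u)\le C\Vert u\Vert_\cA$. The functional $D$ is sublinear and monotone, and $D\circ T_\gamma=D$. A linear functional $I$ satisfies $I\le D$ if and only if it is positive and agrees with the Lebesgue integral on $\cW$. In particular, invariant integrals are continuous on $\cA$.

Clearly (i) implies (ii). Assume (ii), with $h_j\to f$, and let $I$ be an invariant integral. Then $I(h_j)=I(g)$ for all $j$. For $\chi\in\cC_c$ with $0\le\chi\le1$, we have $\chi h_j\to\chi f$ in $\cA$, and so
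\begin{equation}\label{local}
I(\chi h_j)\to\int\chi f\dl.
\end{equation}
Since $I(\chi h_j)\le I(g)$ and $\chi$ is arbitrary, $I(g)\ge1$.

For the reverse inequality, fix $\epsilon>0$ and an $r$ with $\int_{\B_r}f\dl>1-\epsilon$. For large $j$, the mass of $h_j$ outside $\B_r$ is at most $\epsilon$. Take $R$ from Lemma \ref{tight}, take $\rho$ with $I(\one_{\B_\rho^\complement}g)\le\epsilon$, and let $\chi=1$ on $\B_{R(1+\rho)}$. If $\max\{|\mu|,\sigma\}\le R$, then $(1-\chi)T_{\mu,\sigma}g\le T_{\mu,\sigma}(\one_{\B_\rho^\complement}g)$. The other components of $h_j$ have total weight at most $2\epsilon$. Hence $I((1-\chi)h_j)\le\epsilon+2\epsilon I(g)$. With \eqref{local}, this gives $I(g)\le1+\epsilon+2\epsilon I(g)$, and (iii) follows.

Finally, assume (iii). We use the invariant Hahn--Banach method of Agnew and Morse \cite{AM}. Under the product $(\mu,\sigma)(\mu',\sigma')=(\mu+\sigma\mu',\sigma\sigma')$, the parameters form a solvable group, and $T_\beta T_\gamma=T_{\beta\gamma}$. By Lemma \ref{folner}, there is a net of finite sets $S$ of parameters along which $\#(S\gamma\triangle S)/\#S\to0$ for every $\gamma$. Put
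\[
M_Su=\frac1{\#S}\sum_{\beta\in S}T_\beta u,\qquad q(u)=\limsup_SD(M_Su).
\]
Then $q$ is sublinear and $\int u\dl\le q(u)\le D(u)$. Moreover,
\[
D\big(\pm M_S(T_\gamma u-u)\big)\le\frac{\#(S\gamma\triangle S)}{\#S}\,D(|u|)\to0,
\]
so $q(\pm(T_\gamma u-u))\le0$. Every linear $I\le q$ is thus an invariant integral. By (iii) and Lemma \ref{hb}, $q(g)=1$ and $q(-g)=-1$.

Consequently, for each $\epsilon>0$, some $h=M_Sg\in\cM^g$ satisfies $D(h)+D(-h)<\epsilon$. That is, $u\le h\le v$ almost everywhere for some $u,v\in\cW$ with $\int(v-u)\dl<\epsilon$. This property is preserved by dilation, so $\Delta(T_{0,s}h)\le\epsilon$ for all $s>0$. As $s\to0$, the mass of $T_{0,s}h$ outside $\B_1$ tends to zero. Part (a) now gives (i).

\subsection{Proof of Theorem \ref{new}(f)}

We cut the unit cube into two pieces and dilate one of them. Let $\sigma=\sqrt2$. For a measurable $E\subset[0,1]$, put $E'=[0,1]\setminus E$ and
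\[
g=\one_{E\times[0,1]^{n-1}}+T_{0,\sigma}\one_{E'\times[0,1]^{n-1}}.
\]
Every invariant integral satisfies $I(g)=I(\one_{Q_0})=1$, the last equality by Lemma \ref{lebesgue}. So $g$ is a universal pdf for every $E$, by (e).

For an interval $J$ and $t\in\R^k$, let
\[
\Phi(E,J,t)=\lambda\{x\in J:\ x+t_i\notin E\text{ and }(x+t_i)/\sigma\notin E'\text{ for all }i\in[k]\}.
\]
It suffices to find an $E$ for which $\Phi(E,J,t)>0$ for all $k$, all $t$, and all nondegenerate $J$ with rational endpoints. Indeed, each linear combination of translates of $g$ then vanishes on a subset of positive measure of every ball. So does each dilate $h$ of such a combination, and this gives $\nn{f-h}\ge\nn{f}$ for continuous $f$.

We use a category argument, of a type familiar from the theory of invariant means (cf.\ \cite{Ros}). The measurable subsets of $[0,1]$, modulo null sets, form a complete metric space under $\lambda(E\triangle\tilde E)$. Fix $J$ and $k$, and let $\mathcal{O}$ be the collection of $E$ with $\inf_{t\in\R^k}\Phi(E,J,t)>0$. It is open, because
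\[
|\Phi(E,J,t)-\Phi(\tilde E,J,t)|\le k(1+\sigma)\lambda(E\triangle\tilde E).
\]
There are countably many pairs $(J,k)$, so by Baire's theorem we need only show that $\mathcal{O}$ is dense. Given $0<\epsilon\le1/(2k)$, we construct disjoint sets $U,V\subset\R$ with $\lambda((U\cup V)\cap[0,1])\le3\epsilon$ and
\begin{equation}\label{UV}
\inf_{t\in\R^k}\lambda\{x\in J:\ x+t_i\in U\text{ and }(x+t_i)/\sigma\in V\text{ for all }i\}>0.
\end{equation}
For any $E$, the set $(E\setminus U)\cup(V\cap[0,1])$ then lies in $\mathcal{O}$ and is within $3\epsilon$ of $E$.

Let $\mathbb{T}=\R/\Z$ and $W=[0,1-1/(2k))^d\subset\mathbb{T}^d$, with $d$ so large that $W$ has measure at most $\epsilon$. Any $k$ translates of $W$ intersect in measure at least $2^{-d}$, and any $k$ translates of $W^\complement$ intersect in measure at least $1/2$. The sets $U^*=W\times W^\complement$ and $V^*=W^\complement\times W$ are disjoint, and each has measure at most $\epsilon$. Take $\zeta=(\pi,\pi^2,\dots,\pi^{2d})$. Since $\pi$ is transcendental, the $4d$ coordinates of $(\zeta,\zeta/\sigma)$ are linearly independent over $\mathbb{Q}$. For large $N$, put
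\[
U=\{x:Nx\zeta\bmod1\in U^*\},\qquad V=\{x:Nx\zeta\bmod1\in V^*\}.
\]
The condition on $x$ in \eqref{UV} says that $Nx(\zeta,\zeta/\sigma)\bmod1$ belongs to
\[
\bigcap_{i=1}^k(U^*-Nt_i\zeta)\times\bigcap_{i=1}^k(V^*-Nt_i\zeta/\sigma).
\]
Whatever $N$ and $t$ are, this set has measure at least $4^{-d-1}$ and is a disjoint union of at most $(2k+1)^{4d}$ boxes. Lemma \ref{weyl} therefore gives \eqref{UV} for large $N$. Applied on $[0,1]$, it also gives $\lambda((U\cup V)\cap[0,1])\le3\epsilon$. This completes the proof of Theorem \ref{new}.

\section{Comments and discussion}\label{disc}

\subsection{Relationship to Theorem \ref{old}}

Taking $h=g$ in \eqref{equal} shows that every bounded, almost everywhere continuous pdf with $\tau(g)=0$ is equal-scale universal. This contains Theorem \ref{old}.

When $w\equiv2$, the condition in (d) says that $L$ is bounded, and then $\cK(L,w)\subset\cC_0$. Among these classes, Theorem \ref{old} thus reaches as far as any argument with a common scale can. By (c), the true limit for $\cM^g$ is polynomial growth of $L$. A moment of any positive order closes the gap: for $w(r)=2+r^\beta$ with $\beta>0$, both thresholds are polynomial. For instance, the pdf on $\R$ proportional to $(1+x^6\sin^2x)^{-1}$ has a finite mean and a derivative of polynomial growth. It is therefore equal-scale universal, although it is not in $\cC_0$.

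Parts (c) and (d) concern whole classes. An individual pdf beyond the threshold may still be universal, and (b) is the criterion for it.

\subsection{No fixed number of scales suffices}

Let $w\equiv2$ and $L(r)=2+r$, and let $g$ be given by \eqref{gzero} with $\kappa=0$. By (c), $g$ is universal. Suppose that $h\in\cM^g$ uses at most $j$ distinct scales. For one of them, the corresponding part $h'\le h$ of the mixture satisfies $\nn{h'}\ge\nn{h}/j$. By \eqref{tailnorm}, $\tau(h)\ge\nn{h}/j$, and so
\[
\nn{f-h}\ge\frac{\nn{f}}{j+1}\qquad(f\in\cC_0).
\]
The number of distinct scales must therefore diverge along every sequence in $\cM^g$ that converges uniformly to a pdf in $\cC_0$.

\subsection{Universal pdfs are nowhere dense among the pdfs in $\cC_b$}\label{nowhere}

Let $g_0$ be given by \eqref{gzero}, with $\kappa=1$, $w\equiv2$ and $L(r)=2\exp(r)$. Suppose that a pdf $g\in\cC_b$ satisfies $g\ge c$ on $\{g_0=1\}$, for some $c>0$. Lemma \ref{block}(iii), with all $\theta_i=1$, gives
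\[
\tau(h)\ge c\sum_ic_i\sigma_i^{-n}\ge c\qquad(h\in\cB^g),
\]
so $g$ is not universal. Such $g$ form an open subset of the pdfs in $\cC_b$, under the norm $\Vert\cdot\Vert_{\cL_1}+\nn{\cdot}$. This subset is dense, since any pdf in $\cC_b$ enters it when mixed with a small proportion of $g_0/\int g_0\dl$. By contrast, every pdf in $\cC_b$ satisfies both conclusions of Theorem \ref{later}.

Continuity cannot simply be dropped either. If $g$ is uniform on a nowhere dense compact set of positive measure, then every $h\in\cN^g$ vanishes on a dense open set.

\subsection{Negative weights can succeed where mixtures fail}

There is a pdf $g\in\cC_b$ that is not universal, although the closure of $\cN^g$ contains all of $\cC_0$. With the $\psi_k$ that define $g_0$ in Section \ref{nowhere}, put
\[
g_1(x)=\max_{k\ge2}\ \max_{j\in\Z,\ |j|\le k}\left(1-\frac{|j|}{k}\right)\psi_k(x-j\e).
\]
The maximum is locally finite, so $g_1$ is continuous. Also $g_0\le g_1\le1$ and $\int g_1\dl\le\sum_k2k\,2^{-k}<\infty$. By Section \ref{nowhere}, $g=g_1/\int g_1\dl$ is not universal.

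Shifting $j$ by one changes the coefficient of $\psi_k$ by at most $1/k$, and only large $k$ contribute when $|x|$ is large. Hence $u=g-g(\cdot-\e)$ belongs to $\cC_0\cap\cL_1$. Suppose that a finite signed measure $\nu$ annihilates every $T_\gamma u$. Taking Fourier transforms in $\mu$ gives
\[
\hat\nu(-\xi)\left(1-\exp(-\mathrm{i}\sigma\xi_1)\right)\hat g(\sigma\xi)=0\qquad(\xi\in\R^n,\ \sigma>0).
\]
If $\xi_1\ne0$, the last two factors are nonzero for small $\sigma$. By continuity $\hat\nu=0$, and so $\nu=0$. The Riesz and Hahn--Banach theorems show that the functions $T_\gamma u\in\cN^g$ span a dense subspace of $\cC_0$.

Thus, among bounded continuous pdfs, each of the following properties is strictly stronger than the next: membership of $\cC_0$; equal-scale universality; universality; uniform approximation of $\cC_0$ by $\cN^g$. By (c), even the last can fail.

\appendix

\section{Technical results}

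The following standard facts were used above.

\begin{lem}\label{lebesgue}
If $h$ is bounded, compactly supported and almost everywhere continuous, then for each $\epsilon>0$ there are $u,v\in\cC_c$ with $u\le h\le v$ and $\int(v-u)\dl\le\epsilon$.
\end{lem}

\begin{lem}\label{folner}
If $F$ is a finite subset of a solvable group and $\epsilon>0$, then the group has a finite nonempty subset $S$ with $\#(S\gamma\triangle S)\le\epsilon\,\#S$ for all $\gamma\in F$.
\end{lem}

\begin{lem}\label{hb}
If $q$ is a real-valued sublinear functional on a real vector space, then for each vector $u$ there is a linear functional $I\le q$ with $I(u)=q(u)$.
\end{lem}

\begin{lem}\label{weyl}
Let the coordinates of $\zeta\in\R^d$ be linearly independent over $\mathbb{Q}$, and let $X$ be uniform on a bounded nondegenerate interval. As $N\to\infty$, $\mathrm{P}(NX\zeta\bmod1\in B)\to\lambda(B)$, uniformly over all boxes $B\subset[0,1)^d$ with sides parallel to the axes.
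\end{lem}

\section{Sources of results}

Lemma \ref{lebesgue} is a form of Lebesgue's criterion for Riemann integrability, and Lemma \ref{hb} is a form of the Hahn--Banach theorem; see \cite[Chs.~2 and 5]{Fol}. Lemma \ref{folner} combines the amenability of solvable discrete groups with F{\o}lner's criterion, both of which are in \cite{Gre}. Lemma \ref{weyl} is the Kronecker--Weyl theorem \cite{KN}. Indeed, each nontrivial Fourier coefficient of the law of $NX\zeta\bmod1$ is $O(1/N)$, and weak convergence to the uniform law is uniform over boxes.

\end{document}
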